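# Computational Limits of Shortest-Interval Prediction under Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as CoCP learn the shortest conditional prediction interval by fitting only its center and radius, and are asymptotically optimal if these fits are consistent. We ask whether consistency can be reached efficiently. We study unimodal responses whose shortest interval is given exactly by one clipped-ReLU neuron on $d$ bounded, arbitrarily distributed covariates, at miscoverage $\alpha\le1/3$. Under Lipschitz and non-flatness conditions, polynomial time suffices if all intervals are interior, and also if all are pinned at the lower end of the support. Assuming subexponential hardness of Learning with Errors (LWE), it does not suffice when both kinds occur, although $O(d)$ samples do. For suitable model constants, every marginally valid polynomial-time predictor is too long by any prescribed factor in the worst case. For $\alpha\le1/20$, the conditional coverage error of every polynomial-time interval predictor can likewise be forced arbitrarily close to that of predicting the whole real line. For interior intervals and $L$-Lipschitz densities, polynomial-time algorithms fail with $o(L)$ samples, while a method based on CoCP's smooth interval loss succeeds with $O(d^{9/2}L)$.

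## 1 Introduction

Conformal prediction [2] guarantees marginal coverage for any fitted model, but interval length and conditional coverage depend on the fit. Conformalized quantile regression (CQR) [3] targets the equal-tailed interval. For a skewed unimodal response, the highest density interval (HDI) is shorter.

Su, Zhou and Luo [1] target the HDI with CoCP, which alternates between fitting a radius and moving the center toward the denser endpoint. Their Theorem 2 gives asymptotic conditional coverage and optimal length. Their Appendix B.2 extends it to distributions in which each covariate value has either an interior HDI or one pinned at the support boundary. Both results assume consistent estimates of the center and radius, which the authors note is not guaranteed under non-convex training. The natural improvement would be an efficient procedure that is provably consistent whenever the model is correct.

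We show that, under LWE, this improvement is impossible already for one neuron. The obstruction comes from the two regimes. An interior HDI satisfies an *equality* between its endpoint densities, so a subpopulation whose interval should move leaves a trace in the average imbalance. A pinned HDI satisfies only an *inequality*, and its slack can absorb that trace. Finding the subpopulation then becomes a problem of learning a halfspace with bounded (Massart) noise.

We prove three results for the one-neuron model, with regularity conditions stated in Section 5. (1) **Each regime alone is easy.** Purely interior and purely pinned models are learnable in polynomial time, as is the corresponding equal-tailed model. (2) **Their combination is hard.** Under subexponential LWE, efficient algorithms can guarantee neither conditional coverage nor near-optimal length, although $O(d)$ samples suffice for both. For $\alpha\le1/20$ the coverage lower bound has the best possible constant. (3) **Steep densities cost samples.** Under the same assumption, the sample complexity of efficient learning in the interior regime is linear in the Lipschitz constant, up to a fixed power of $d$. Without a time limit it does not depend on that constant.

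## 2 Related Work

Many conformal methods obtain short sets from an estimate of the whole conditional law [4, 5]. CoCP [1] and super-level-set regression [6] model only the set and use alternating updates. Brehmer and Gneiting [7] show that the shortest interval is not elicitable over sufficiently rich classes of distributions. That excludes minimizing a single loss, but it does not exclude alternation or other procedures. Our lower bounds apply to all efficient algorithms.

Distribution-free conditional coverage is impossible for statistical reasons [8, 9], and minimax rates are known for smooth conditional densities [8, 10]. Gao et al. [11] prove computational hardness of properly learning small confidence balls for arbitrary high-dimensional distributions. Here the response is scalar and unimodal, the model is correct, and the statistical problem is easy. We know of no earlier computational lower bound in this setting.

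Our closest technical source is the LWE-hardness of Massart halfspaces by Diakonikolas, Kane, Manurangsi and Ren [12]; statistical-query counterparts appear in [13, 14, 15]. We take from [12] the ideas of rejection sampling, mixing lattice spacings, carving out noisy edges and lifting to monomials. We need one-sided noise and a margin, so we give a short version with these properties. Our efficient upper bounds use the GLM-tron update [16], and our inefficient one uses comparison sets in the style of Yatracos [17]. The new ingredient is the family of densities in Section 3, which turns label noise into an exactly specified HDI model.

## 3 The Geometry of Interior and Pinned Intervals

Fix a rational $\alpha\in(0,1/3]$ and put $\tau=1-\alpha$. We write $|J|$ for the length of an interval $J$.

**Definition 1 (Regular densities).** Let $0<\kappa<1$. A unimodal density $f\le1/\kappa$ is *$\kappa$-regular* if there are an interval $C^*=[\ell^*,u^*]$ of mass $\tau$ and a level $\lambda\ge\kappa$ such that $f\ge\lambda$ on $C^*$ and
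$$f(y)\le\lambda-\kappa\min\{\kappa,\operatorname{dist}(y,C^*)\}\qquad\text{for }y\notin C^*.\tag{1}$$
Such a density is:

1. **$L$-interior** if it is $L$-Lipschitz on $\mathbb R$;
2. **$L$-pinned** if it vanishes below $\ell^*$, is $L$-Lipschitz on $[\ell^*,\infty)$, and has $f(\ell^*)>f(u^*)$.

Condition (1) is a quantitative form of the non-flat endpoint condition in [1, Appendix B.1]. Since $C^*$ maximizes $\int_J(f-\lambda)$, every interval $J$ satisfies
$$\int_J f-\tau\le\lambda\,(|J|-|C^*|),\tag{2}$$
and $C^*$ is the unique HDI.

**Hiding a short interval.** A population with a short interior HDI can be mixed into one with a long pinned HDI so that the result looks entirely pinned.

**Proposition 1.** *Let $1/a\ge2$ be an integer. Let $\gamma\in(0,\alpha)$ and $\bar\eta\in(0,1)$ satisfy $(1-\bar\eta)\tau+\bar\eta\gamma>\gamma/a$. For sufficiently small $b>0$ with $a/b\in\mathbb N$, put*
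$$I_0=[0,1+b],\qquad I_1=[1,1+b+a].$$
*There are densities $p_0,p_1$, constants $\kappa,L$, and finite lists $(f_{0,j})$, $(f_{1,j})$ of compactly supported, piecewise linear, $\kappa$-regular densities such that:*

*(i) Every $f_{0,j}$ is $L$-pinned, with HDI $I_0$ and a common level $\lambda_0$. Every $f_{1,j}$ is $L$-interior, with HDI $I_1$.*

*(ii) There are probability vectors $\mu_1$ and $\mu_0^\eta$, the latter affine in $\eta\in[0,\bar\eta]$, with*
$$p_1=\sum_j\mu_1(j)f_{1,j},\qquad (1-\eta)p_0+\eta p_1=\sum_j\mu_0^\eta(j)f_{0,j}.$$

Write $p_\eta=(1-\eta)p_0+\eta p_1$ and $\mu_0=\mu_0^0$. The mean conditional coverage error of an interval $J$ on population $i$ is
$$e_i(J)=\sum_j\mu_i(j)\Big|\int_Jf_{i,j}-\tau\Big|.$$
It vanishes at $J=I_i$, but no interval serves both populations.

**Proposition 2 (No common interval).** *In the construction of Proposition 1, take $a=1/4$, $\bar\eta=0.83$ and $\gamma\le\tau/19$. As $b\to0$, uniformly over intervals $J$,*
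$$\tfrac5{17}\,e_0(J)+\tfrac{12}{17}\,e_1(J)\ge\gamma-O(b).$$

## 4 Hiding Interval Geometry via Rejection Sampling

We now construct covariates that determine the population through the neuron
$$t_w(x)=\min\{1,\max\{0,\langle w,x\rangle\}\},$$
while concealing it from efficient algorithms.

**Assumption 1 (Subexponential LWE; [12, Assumption 2.4]).** For each $\rho<1$, decisional LWE in dimension $N$, with polynomial modulus and discrete Gaussian noise of width $c_0\sqrt N$ ($c_0$ a sufficiently large constant), cannot be solved in time $2^{O(N^\rho)}$ with advantage $2^{-O(N^\rho)}$.

We use only the following consequence [12, Lemma 2.5]. There is a Gaussian noise level $O(N^{-4})$ at which no algorithm with time $2^{O(N^\rho)}$, $\rho<1$, distinguishes the following two sources of i.i.d. samples $U\in(\mathbb R/\mathbb Z)^N$ with constant advantage for all large $N$.

- **Null:** $U$ is uniform.
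- **Planted:** for a uniform secret $s\in\{\pm1\}^N$ with $s_N=1$, the first $N-1$ coordinates of $U$ are uniform, and $\langle s,U\rangle$ equals an independent noise variable modulo 1.

We suppress finite-precision issues, since the reduction can be run to any required accuracy with polynomial overhead. Set
$$W=\lceil\sqrt N\log N\rceil,\qquad\omega_0=\frac W{W+1},\qquad\Delta=N^{-2},\qquad d=N^{14W},\qquad Q=[-\tfrac12,\tfrac12)^N.$$

**Algorithm 1 (Sampling a covariate and a hidden population).**
*Require:* a source of samples $U$ and a constant $\pi\in(0,1)$.

1. Draw $S\sim\mathrm{Bernoulli}(\pi)$ and a fresh $U$.
2. If $S=0$, draw $\omega$ uniformly from $[\omega_0,1]$ and set $\theta=0$.
3. If $S=1$, set $\omega=1$ and draw $\theta$ uniformly from $\{\theta\in[0,1):\operatorname{dist}(\theta,W^{-1}\mathbb Z)\ge4\Delta\}$.
4. Add $\theta$ to $U_N$, represent $U$ in $Q$, and set $V=U/\omega$.
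5. If $V\in Q$, accept with probability $(\omega_0/\omega)^N$. If the trial is not accepted, return to step 1.
6. **Return** $(X,S)$, where $X\in[-1,1]^d$ lists the monomials in $V$ of degree at most $4W$, padded with zeros.

**Proposition 3 (One-sided noise).** *Condition the LWE noise to lie in $[-\Delta,\Delta]$, and let $N$ be large. Each trial is accepted with probability at least $\pi/d$. In the null case, $S\sim\mathrm{Bernoulli}(\pi)$ is independent of $X$. In the planted case there is $w^*$ with $\|w^*\|_2\le d$ such that $t^*=t_{w^*}(X)\in\{0,1\}$ almost surely. With $\eta(X)=\mathbb P(S=1\mid X)$, the following hold uniformly in $s$:*

*(i) $\eta(X)=1$ if $t^*=1$, and $\eta(X)\le2\pi/(1+\pi)+o(1)$ if $t^*=0$;*

*(ii) $\mathbb P(S\ne t^*)=o(1)$ and $\mathbb P(t^*=1)\ge\pi-o(1)$.*

The reduction then draws $Y\sim p_S$. When $2\pi/(1+\pi)<\bar\eta$, Proposition 1 shows that the label noise in (i) has no effect on the HDI.

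## 5 Theoretical Properties

We first state what can be learned, then the lower bounds. The proofs are in Appendix A.

### 5.1 The One-Neuron Model and Its Tractable Regimes

Fix known intervals $I_0=[\ell_0,u_0]$ and $I_1=[\ell_1,u_1]$ with $\ell_0<\ell_1<u_0<u_1$. Let $I_t=[\ell_t,u_t]=(1-t)I_0+tI_1$, so that the center and radius are affine in $t$.

**Assumption 2 (Density regularity).** $X\in[-1,1]^d$, and almost every conditional density $f(\cdot\mid x)$ is $\kappa$-regular.

**Assumption 3 (Correct specification).** The HDI is $C^*(x)=I_{t_{w^*}(x)}$ for some $w^*$ with $\|w^*\|_2\le d$.

Let $\mathcal P_d$ be the class of such laws. Its subclasses $\mathcal P_d^{\rm int}(L)$ and $\mathcal P_d^{\rm pin}(L)$ have only $L$-interior and only $L$-pinned conditional densities, respectively. In $\mathcal P_d^{\rm mix}(L)$ each conditional density may be of either kind.

An algorithm maps $n\ge1$ i.i.d. observations and a test covariate $X$ to an interval $\widehat C(X)$. The interval may be randomized or unbounded and need not come from the model. Define
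$$\mathrm{Cov}=\mathbb P(Y\in\widehat C(X)),\qquad\mathrm{Len}=\mathbb E|\widehat C(X)|,\qquad\mathrm{Len}^*=\mathbb E|C^*(X)|,$$
$$\mathrm{ConMAE}=\mathbb E\Big|\int_{\widehat C(X)}f(y\mid X)\,dy-\tau\Big|,\qquad\mathrm{Err}=\mathrm{ConMAE}+\mathbb E\big||\widehat C(X)|-|C^*(X)|\big|.$$
Expectations include the training sample. ConMAE is the conditional coverage metric of [1].

**Theorem 1 (Upper bounds).** *There is a constant $A$, depending only on $\alpha,\kappa,I_0,I_1$, such that:*

*(i) On $\mathcal P_d$, an algorithm with no time limit has $\mathrm{Err}\le A\sqrt{d/n}$.*

*(ii) On $\mathcal P_d^{\rm int}(L)$, an algorithm using $O(nd)$ operations has $\mathrm{Err}\le A(d^{9/2}L/n)^{1/6}$.*

*(iii) On $\mathcal P_d^{\rm pin}(L)$, an algorithm using $O(nd)$ operations has $\mathrm{Err}\le A(d^3/n)^{1/4}$. The same bound holds if $C^*(x)=I_{t_{w^*}(x)}$ is instead the equal-tailed interval, with $f(\cdot\mid x)\le1/\kappa$ everywhere and $f(\cdot\mid x)\ge\kappa$ on $C^*(x)$.*

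The algorithm in (ii) uses the center gradient of CoCP's smooth interval loss, at temperature $\beta=(nL^2)^{-1/3}$.

### 5.2 Lower Bounds for Conditional Coverage and Length

Call an algorithm *fast* if its running time, including reading the sample, is at most $\exp((\log d)^{2-\zeta})$ for some $\zeta\in(0,1)$ and all large $d$. Every algorithm that runs in time polynomial in $d$ is fast.

**Theorem 2 (Hardness of the mixed regime).** *Suppose Assumption 1 holds.*

*(i) For every $\varepsilon>0$ there are $I_0,I_1,\kappa,L$ with the following property. For every fast algorithm and infinitely many $d$, some $P\in\mathcal P_d^{\rm mix}(L)$ gives*
$$\mathrm{ConMAE}\ge\min\Big\{\alpha,\frac{1-\alpha}{19}\Big\}-\varepsilon.$$

*(ii) For every $M>1$ there are $I_0,I_1,\kappa,L$ and $c>0$ with the following property. For every fast algorithm and infinitely many $d$, some $P\in\mathcal P_d^{\rm mix}(L)$ gives*
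$$\mathrm{Cov}<1-\alpha-c\qquad\text{or}\qquad\mathrm{Len}\ge M\cdot\mathrm{Len}^*.$$

The predictor $\widehat C\equiv\mathbb R$ has $\mathrm{ConMAE}=\alpha$, so the constant in (i) is optimal for $\alpha\le1/20$. At $\alpha=0.1$ the constant exceeds $0.047$. Conformal predictors have $\mathrm{Cov}\ge1-\alpha$, so for them (ii) is a lower bound on length.

**Theorem 3 (The cost of steep densities).** *Suppose Assumption 1 holds. Both conclusions of Theorem 2 hold with $\mathcal P_d^{\rm int}(L_d)$ in place of $\mathcal P_d^{\rm mix}(L)$, for every sequence $L_d\to\infty$ and every fast algorithm using $o(L_d)$ observations.*

For example, take $L=d^k$ and a sufficiently small fixed target error in these models. Fast algorithms fail with $o(d^k)$ observations and succeed with $O(d^{k+9/2})$. Without a time limit, $O(d)$ observations suffice for every $k$.

**Remark 1 (Flat endpoints).** Condition (1) cannot be dropped from Theorem 1(ii), even when $L$ is constant; see Appendix B.

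**Remark 2 (Scope of the lower bounds).** Theorem 2 of [1] fixes $P$ and assumes consistency, so it is not contradicted. The hard laws in our Theorem 2 satisfy its density conditions, as extended in [1, Appendix B.2]. Our results exclude a version that holds uniformly over the model with time and sample size polynomial in $d$.

## 6 Conclusions

Modeling only the center and radius is statistically sufficient in the one-neuron model, but under subexponential LWE it is not computationally sufficient. With steep densities, every fast algorithm needs enough data to sample a boundary layer of width $1/L$. The smoothed endpoint gradient attains this dependence on $L$.

These are worst-case results and do not bear on the benchmarks in [1]. The hard covariates are polynomial features, and the conditional shape varies irregularly with $x$. The model constants in Theorem 2 depend on $\varepsilon$ or $M$. The optimal coverage constant for $\alpha>1/20$ and the optimal power of $d$ in Theorem 1(ii) remain open.

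## References

[1] X. Su, Z. Zhou, R. Luo. Co-optimization for adaptive conformal prediction. arXiv:2603.01719, 2026.

[2] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[3] Y. Romano, E. Patterson, E. Candès. Conformalized quantile regression. *NeurIPS*, 2019.

[4] M. Sesia, Y. Romano. Conformal prediction using conditional histograms. *NeurIPS*, 2021.

[5] R. Izbicki, G. Shimizu, R. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. *JMLR* 23, 2022.

[6] S. Braun, M. Jordan, F. Bach. Super-level-set regression: conditional quantiles via volume minimization. arXiv:2605.06210, 2026.

[7] J. Brehmer, T. Gneiting. Scoring interval forecasts: equal-tailed, shortest, and modal interval. *Bernoulli* 27, 2021.

[8] J. Lei, L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B* 76, 2014.

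[9] R. Barber, E. Candès, A. Ramdas, R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference* 10, 2021.

[10] I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

[11] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. *COLT*, 2025.

[12] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022. arXiv:2207.14266.

[13] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

[14] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

[15] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for learning single neurons with Massart noise. arXiv:2210.09949, 2022.

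[16] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[17] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 1985.

[18] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A Proofs of the Main Results

### A.1 Proof of Proposition 1

Put $\delta=b^2$, $u_0=1+b$, $u_1=1+b+a$, and
$$\lambda_0=(1+b)\gamma/a,\qquad\lambda_1=(1+b)\gamma.$$
Call the points of $\delta\mathbb Z\cap[0,u_1]$ *nodes*. All functions below vanish on $(-\infty,0)$ and are linear between consecutive nodes. Implied constants do not depend on $b$.

**Step 1: the two populations.** Give $p_1$ the following values.

| Nodes in | $\{0\}$ | $(0,1)$ | $\{1\}$ | $(1,u_0)$ | $\{u_0\}$ | $(u_0,u_1)$ | $\{u_1\}$ |
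|---|---|---|---|---|---|---|---|
| $p_1$ | $0$ | $v_1$ | $\lambda_1$ | $v_2$ | $\lambda_0$ | $v_3$ | $\lambda_1$ |

Choose $v_1,v_2,v_3$ so that $[0,1]$, $[1,u_0]$ and $[u_0,u_1]$ have masses $\gamma$, $\tau-\gamma$ and $\gamma$. Beyond $u_1$, let $p_1$ decrease linearly to zero with mass $\alpha-\gamma$. Then $p_1$ is a density that gives mass $\tau$ to both $I_0$ and $I_1$, and
$$v_1=\gamma+O(b^2),\qquad v_2\sim(\tau-\gamma)/b,\qquad v_3=\gamma/a+O(b^2).$$
Hence, for small $b$,
$$v_1<\lambda_1<(1+b)\lambda_1<v_3<\lambda_0<v_2.\tag{3}$$

Let $p_0=p_1$ on $[u_0,\infty)$. Put $p_0(0)=1/b$, and give $p_0$ a common value $v_0$ at the nodes in $(0,u_0)$, chosen so that $I_0$ has mass $\tau$. Then $v_0=\tau+O(b)$.

For $\eta\le\bar\eta$ we have $p_\eta(0)\ge(1-\bar\eta)/b$. At the other nodes in $[0,u_0)$ we have $p_\eta\ge(1-\bar\eta)\tau+\bar\eta\gamma-O(b)$. By hypothesis, both bounds exceed $(1+b)\lambda_0$ for small $b$.

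**Step 2: decomposition.** Let $\mathcal N_0$ be the set of nodes in $[0,u_0)$ and $\mathcal N_1$ the set of nodes in $(1,u_1)$. Obtain $g_i$ from $p_i$ by lowering its values on $\mathcal N_i$ to $(1+b)\lambda_i$. The removed masses $q_i=1-\int g_i$ are
$$q_0=\tau-\gamma/a+O(b),\qquad q_1=\tau-a\gamma+O(b).$$
Let $\varphi_j$ be the hat function at node $j$, normalized to mass one; at $j=0$ it is a half hat. Define
$$f_{i,j}=g_i+q_i\varphi_j,\qquad j\in\mathcal N_i.$$

By (3), $p_1-g_1$ is a nonnegative combination of the hats in $\mathcal N_1$, with total mass $q_1$. By Step 1, $p_\eta-g_0$ is a nonnegative combination of the hats in $\mathcal N_0$, with total mass $q_0$ and coefficients affine in $\eta$. Dividing the coefficients by $q_i$ proves (ii).

**Step 3: regularity.** By (3), $g_i$ is unimodal and takes its maximum on all of $\mathcal N_i$. Raising one of these nodes preserves unimodality. The density $f_{i,j}$ equals $p_i$ off $I_i$, so $I_i$ has mass $\tau$. It is at least $\lambda_i$ on $I_i$. On leaving $I_i$ it falls below $\lambda_i$, either with nonzero slope or by a jump to zero. The lists are finite, so one $\kappa$ works for all their members.

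Finally, $f_{1,j}$ is continuous on $\mathbb R$, whereas $f_{0,j}$ jumps only at $0$, where $f_{0,j}(0)>\lambda_0=f_{0,j}(u_0)$. This proves (i). ∎

### A.2 Proof of Proposition 2

The hypothesis of Proposition 1 holds, since $0.17\tau+0.83\gamma\ge4.06\gamma$. Draw $i\sim\mathrm{Bernoulli}(12/17)$ and $j\sim\mu_i$. Put
$$R=[0,u_1]\setminus J,\qquad Z=\mathbf 1\{j\notin J\},\qquad B=\int_Rg_i,\qquad\chi=\gamma+\int_{J\cap(u_1,\infty)}p_1\in[\gamma,\alpha].$$
Each node has probability $O(b)$, and the endpoints of $J$ cut at most four hats. Each $f_{i,j}$ gives mass $\tau+\gamma$ to $[0,u_1]$. Outside an event of probability $O(b)$, therefore,
$$\int_Jf_{i,j}-\tau=\chi-B-Zq_i.$$

If $\mathbb EZ>1/2$, the mean absolute value is at least $(\tau-4\gamma-\alpha)/2-O(b)$. This is at least $\gamma-O(b)$, because $\tau-\alpha\ge\tau/2\ge6\gamma$.

If $\mathbb EZ\le1/2$, use $|\chi-B-Zq_i|\ge(1-2Z)\chi+Zq_i-B$ and $\chi\ge\gamma$. The mean absolute value is then at least
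$$\gamma+\mathbb E[Z(q_i-2\gamma)]-\mathbb EB-O(b).\tag{4}$$
Since $g_0\le4\gamma+O(b)$ and $g_1\le\gamma+O(b)$, we have $\mathbb EB\le\frac{32}{17}\gamma|R|+O(b)$.

Every node in $R$ contributes nonnegatively to $\mathbb E[Z(q_i-2\gamma)]$. Up to a factor $1+O(b)$, a node in $R\cap(0,1)$ contributes
$$\tfrac5{17}\,\delta\,(\tau-6\gamma)\ge\tfrac{65}{17}\gamma\delta,$$
and a node in $R\cap(u_0,u_1)$ contributes
$$\tfrac{12}{17}\cdot\frac{3\gamma\delta}{q_1}\,(q_1-2\gamma)\ge\tfrac{32}{17}\gamma\delta,$$
where we used $q_1\ge18\gamma$. The set $R$ is a union of at most two intervals, and $[1,u_0]$ has length $b$. Summing gives $\mathbb E[Z(q_i-2\gamma)]\ge\frac{32}{17}\gamma|R|-O(b)$. Hence (4) is at least $\gamma-O(b)$. ∎

### A.3 Proof of Proposition 3

**Step 1: the output law.** The sample $U$ has density $\nu(\langle s,u\rangle)$. In the null case $\nu\equiv1$. In the planted case $\nu$ is even, 1-periodic, supported within $\Delta$ of $\mathbb Z$, and has mass one around each integer.

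Write $z=\langle s,v\rangle$. Given $(\omega,\theta)$, the vector $V$ has density $\omega^N\nu(\omega z-\theta)$ at $v\in Q$. Step 5 of Algorithm 1 replaces the factor $\omega^N$ by $\omega_0^N$. Thus the accepted pair $(V,S)$ has density $\pi\Phi_1(z)/Z_N$ at $S=1$ and $(1-\pi)\Phi_0(z)/Z_N$ at $S=0$, where
$$\Phi_1(z)=\mathbb E_\theta\,\nu(z-\theta),\qquad\Phi_0(z)=\mathbb E_\omega\,\nu(\omega z)=\frac{W+1}{|z|}\int_{\omega_0|z|}^{|z|}\nu.$$
Integrating over $v_N$ first gives $\int_Q\Phi_1=1$ and $\int_Q\Phi_0\le1/\omega_0$. Hence $\pi\le Z_N\le1/\omega_0$, and $\mathbb P(S=1)\ge\pi\omega_0$. The acceptance probability is $\omega_0^NZ_N\ge\pi e^{-N/W}\ge\pi/d$.

In the null case $\Phi_0=\Phi_1=1$, which gives the claimed independence. From now on consider the planted case.

**Step 2: supports.** Let $\mathcal T=\bigcup_{k\ge0}[k,k+k/W]$, a set containing $[W,\infty)$. If $\Phi_0(z)>0$, then $\operatorname{dist}(|z|,\mathcal T)\le\Delta/\omega_0\le2\Delta$.

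If $\Phi_1(z)>0$, then $\operatorname{dist}(z,W^{-1}\mathbb Z)\ge3\Delta$. The boundary of $\mathcal T$ lies in $W^{-1}\mathbb Z$, so either $|z|\in\mathcal T$ or $\operatorname{dist}(|z|,\mathcal T)\ge3\Delta$. Also, $\Phi_1\le(1-8W\Delta)^{-1}=1+o(1)$.

**Step 3: the neuron.** For $0\le k<W$, put $a_k=k+k/W+2\Delta$ and $b_k=k+1-2\Delta$. The polynomial
$$-\Delta^{-4W}\prod_{k<W}(z^2-a_k^2)(z^2-b_k^2)$$
is at most $0$ when $\operatorname{dist}(|z|,\mathcal T)\le2\Delta$. When $\operatorname{dist}(|z|,\mathcal T)\ge3\Delta$, it is positive and all $4W$ roots are at distance at least $\Delta$, so it is at least $1$.

As a polynomial in $v$, its coefficients have $\ell_1$ norm at most $N^{8W}(N^2+W^2)^{2W}\le d$. There are at most $(N+1)^{4W}\le d$ monomials. Let $w^*$ be the coefficient vector. By Step 2, almost surely
$$t^*=\mathbf 1\{\operatorname{dist}(|z|,\mathcal T)\ge3\Delta\},$$
and $t^*=1$ forces $S=1$.

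**Step 4: the noise.** Suppose $t^*=0$ and $\Phi_1(z)>0$. Then $|z|\in\mathcal T$, so $[\omega_0|z|,|z|]$ contains some number $m\ge1$ of integers and has length at most $m+1$. Both its endpoints are more than $\Delta$ from $\mathbb Z$. For the left endpoint this follows from
$$\big|\omega_0|z|-k\big|=\omega_0\big||z|-k-k/W\big|\ge3\omega_0\Delta.$$
Therefore $\Phi_0(z)\ge m/(m+1)\ge1/2$. The odds of $S=1$ are at most $(2+o(1))\pi/(1-\pi)$, which proves (i).

For uniform $v\in Q$, the variable $z$ has variance $N/12$ and is uniform modulo 1. If $|z|\in\mathcal T$ and $|z|\le\varepsilon W$, then $\operatorname{dist}(z,\mathbb Z)\le\varepsilon$. Using $Z_N\ge\pi$, we get for every $\varepsilon>0$
$$\mathbb P(S\ne t^*)\le(1+o(1))\Big(\frac N{12\varepsilon^2W^2}+2\varepsilon\Big).$$
Since $N/W^2\to0$ and $\mathbb P(S=1)\ge\pi\omega_0$, this proves (ii). ∎

### A.4 Proof of Theorem 1

**(i)** Write $C_w(x)=I_{t_w(x)}$, $\xi_w=\mathbf 1\{Y\in C_w(X)\}-\tau$, and $r_\pm=\max\{\pm r,0\}$. Let $\widehat w$ minimize, to within $1/n$, the empirical version of
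$$\mathcal R(w)=\mathbb E|C_w|+(\mathbb E\xi_w)_-+\frac2\kappa\sup_{w'}\big(\mathbb E[\xi_w\mathbf 1\{|C_w|<|C_{w'}|\}]\big)_-.$$
The integrands are bounded, and their subgraphs are Boolean combinations of boundedly many halfspaces. They therefore form a class of VC-subgraph dimension $O(d)$. For such a class, empirical means have expected uniform deviation $O(\sqrt{d/n})$ [18, Theorems 2.6.7 and 2.14.1]. Hence $\mathbb E\mathcal R(\widehat w)-\mathcal R(w^*)=O(\sqrt{d/n})$.

Fix $w$, and put $D=|C_w|-|C^*|$ and $c_w=\mathbb E[\xi_w\mid X]$. By (2), $c_w\le\lambda(X)D$, where $\kappa\le\lambda(X)\le1/\kappa$. We have $\mathcal R(w^*)=\mathbb E|C^*|$, so taking $w'=w^*$ gives
$$\mathcal R(w)-\mathcal R(w^*)\ge\mathbb ED+(\mathbb E\xi_w)_-+2\,\mathbb ED_-=\mathbb E|D|+(\mathbb E\xi_w)_-.$$
Moreover,
$$\mathbb E|c_w|=2\,\mathbb E(c_w)_+-\mathbb Ec_w\le(2/\kappa)\,\mathbb E|D|+(\mathbb E\xi_w)_-.$$
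These two bounds prove (i).

**The update for (ii) and (iii).** Write $t^*=t_{w^*}(x)$. Suppose that a signal $\psi(t,y)$ and a function $\Psi(t,x)$ satisfy
$$\mathbb E[\psi(t,Y)^2\mid x]\le G^2,\qquad|\mathbb E[\psi(t,Y)\mid x]-\Psi(t,x)|\le\epsilon_0,$$
$$\Psi(t^*,x)=0,\qquad\Psi(t,x)(t^*-t)\ge c_1(t^*-t)^2.\tag{5}$$
Start at $w_1=0$. Let $w_{i+1}$ be the projection of $w_i+r\psi_iX_i$ onto $\{\|w\|_2\le d\}$, where $\psi_i=\psi(t_{w_i}(X_i),Y_i)$ and $r=\sqrt{d/n}/G$. Expanding $\|w_{i+1}-w^*\|_2^2$ and summing gives
$$\frac1n\sum_{i=1}^n\mathbb E[\psi_i\langle w^*-w_i,X_i\rangle]\le\frac{d^2}{2rn}+\frac{rdG^2}2=\frac{d^{3/2}G}{\sqrt n}.$$
The clipped ReLU is monotone and 1-Lipschitz, so (5) implies
$$\Psi(t_w(x),x)\,\langle w^*-w,x\rangle\ge c_1(t^*-t_w(x))^2.$$
Also $|\langle w^*-w_i,x\rangle|\le2d^{3/2}$. For $\widehat w$ chosen uniformly from $w_1,\dots,w_n$, it follows that
$$c_1\,\mathbb E(t_{\widehat w}(X)-t^*)^2\le d^{3/2}\big(G/\sqrt n+2\epsilon_0\big).\tag{6}$$
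The densities are bounded, so $\widehat C=C_{\widehat w}$ has $\mathrm{Err}=O(\mathbb E|t_{\widehat w}(X)-t^*|)$.

**(ii)** Let $K_\beta$ be the logistic density of scale $\beta$. Take
$$\psi=K_\beta(u_t-y)-K_\beta(\ell_t-y),\qquad\Psi=f(u_t\mid x)-f(\ell_t\mid x).$$
Then $G=O(\beta^{-1/2})$ and $\epsilon_0=O(L\beta)$. By continuity, both endpoint densities equal $\lambda(x)$ at $t=t^*$.

If $t<t^*$, then $u_t\in C^*(x)$, while $\ell_t$ lies outside it at distance $(\ell_1-\ell_0)(t^*-t)$. Condition (1) then gives (5). The case $t>t^*$ is symmetric. With $\beta=(nL^2)^{-1/3}$, the right side of (6) is $O(d^{3/2}(L/n)^{1/3})$, and the Cauchy–Schwarz inequality proves (ii).

**(iii)** Let $\alpha_1$ be the mass to the left of $C^*(x)$, which is $0$ in the pinned case and $\alpha/2$ in the equal-tailed case. Take
$$\psi=2\alpha_1+\tau-\mathbf 1\{y\le\ell_t\}-\mathbf 1\{y\le u_t\},\qquad\Psi=\int_{\ell_t}^{\ell^*}f+\int_{u_t}^{u^*}f.$$
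Here $G\le2$ and $\epsilon_0=0$. Both oriented integrals have the weak sign of $t^*-t$. One of them covers a part of $C^*(x)$ whose length is at least a constant times $|t^*-t|$, and $f\ge\kappa$ there. So (5) holds, and (6) gives the result. ∎

### A.5 Auxiliary Lemmas

Apply Proposition 1 with rational parameters and $\bar\eta>2\pi/(1+\pi)$. Generate $(X,S)$ by Algorithm 1, then draw $Y\sim p_S$. Write $\mathbb E_{\rm null}$ and $\mathbb E_{\rm pl}$ for the two cases. The latter uses the conditioned noise of Proposition 3 and averages over $s$.

**Lemma 1 (Indistinguishability).** *Under Assumption 1, let $H\in[-1,1]$ be computed by a fast algorithm from independent triples $(X,S,Y)$. For every $\varepsilon>0$, we have $\mathbb E_{\rm pl}H\ge\mathbb E_{\rm null}H-\varepsilon$ for infinitely many $N$.*

*Proof.* Allow $d^2$ trials per triple, which fails with probability at most $e^{-\pi d}$. Since $\log d=O(\sqrt N\log^2N)$, the total time is $2^{O(N^\rho)}$ for some $\rho<1$. Conditioning the noise changes each LWE sample by $e^{-\Omega(N^4)}$ in total variation. Both errors are negligible in total. If the conclusion failed, declaring "planted" with probability $(1-H)/2$ would have advantage at least $\varepsilon/2-o(1)$ for all large $N$. ∎

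In the planted case, Propositions 1 and 3 give another description of $Y$ given $X$. Draw an index $j$ from $\mu_1$ if $t^*=1$, and from $\mu_0^{\eta(X)}$ otherwise. Then draw $Y\sim f_{t^*,j}$. This mixture need not be unimodal, so we make the index a function of $X$. The device is related to the impossibility arguments of [8, 9].

**Lemma 2 (Fixing the index).** *Fix $s$, a large $N$, a bounded function $H$ of $n+1$ independent triples $(X,j,Y)$, and $\varepsilon>0$. There is a measurable map $j(\cdot)$ such that using $j=j(X)$ decreases $\mathbb EH$ by at most $\varepsilon$. The resulting law of $(X,Y)$ belongs to $\mathcal P_d^{\rm mix}(L)$.*

*Proof.* Partition the range of $V_1$, a coordinate of $X$, into $m$ equal cells, and give each cell an independent uniform variable. Choose $j(x)$ by applying the inverse distribution function of the index law at $x$ to the variable of its cell.

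Given covariates in distinct cells, the indices are independent and have the required laws. Since $V_1$ has a bounded density, the probability of a shared cell tends to zero as $m\to\infty$. The average of $\mathbb EH$ over the random maps therefore converges to its original value, so some map is as claimed. Membership in $\mathcal P_d^{\rm mix}(L)$ follows from Propositions 1(i) and 3. ∎

### A.6 Proof of Theorem 2

Train the algorithm on $n$ generated pairs, and let $(X,S,Y)$ be a fresh triple.

**(i) Conditional coverage.** Use the parameters of Proposition 2 and $\pi=12/17$, so that $2\pi/(1+\pi)=24/29<0.83$. Choose $\gamma$ and $b$ so that the bound in Proposition 2 is at least
$$\gamma'=\min\{\alpha,\tau/19\}-\varepsilon/4.$$
Let $H=e_S(\widehat C(X))$. In the null case $S$ is independent of $\widehat C(X)$, so $\mathbb E_{\rm null}H\ge\gamma'$. By Lemma 1, for infinitely many $N$ some secret gives $\mathbb EH\ge\gamma'-\varepsilon/4$.

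Fix such a secret. Affinity and nonnegativity give $\mu_0^\eta\ge(1-\eta/\bar\eta)\mu_0$. With a freshly drawn test index, we obtain
$$\mathbb E\Big|\int_{\widehat C(X)}f_{t^*,j}-\tau\Big|\ge\mathbb E\,e_{t^*}(\widehat C(X))-\frac{\mathbb E[\eta(X)\mathbf 1\{t^*=0\}]}{\bar\eta}\ge\mathbb EH-\Big(1+\frac1{\bar\eta}\Big)\mathbb P(S\ne t^*).$$
The last term is $o(1)$. Apply Lemma 2 to the quantity on the left, with tolerance $\varepsilon/4$. It gives a law in $\mathcal P_d^{\rm mix}(L)$ with $\mathrm{ConMAE}\ge\gamma'-\varepsilon/2-o(1)$, which proves (i).

**(ii) Length.** Take $a\le1/(6M)$, $\pi=1-a$ and $\bar\eta\in(2\pi/(1+\pi),1)$. Choose $\gamma$, and then $b\le a/2$, small enough for Proposition 1. Let
$$H=\min\{1,\lambda_0|\widehat C(X)|\}-\mathbf 1\{Y\in\widehat C(X)\}.$$
In the null case, $Y\sim p_\pi$ is independent of $\widehat C(X)$. Since $\pi\le\bar\eta$, the density $p_\pi$ is a mixture of the $f_{0,j}$. By (2), every interval $J$ satisfies
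$$\min\{1,\lambda_0|J|\}-\int_Jp_\pi\ge\lambda_0|I_0|-\tau\ge\lambda_0-\tau.$$
When the minimum equals $1$, the first inequality holds because $\lambda_0|I_0|\le\tau$.

By Lemmas 1 and 2, for infinitely many $N$ some law in $\mathcal P_d^{\rm mix}(L)$ has $\mathbb EH\ge\frac45\lambda_0-\tau$. In particular,
$$\lambda_0\,\mathrm{Len}-\mathrm{Cov}\ge\tfrac34\lambda_0-\tau.$$
Put $c=\lambda_0/4$. If $\mathrm{Cov}\ge\tau-c$, then $\mathrm{Len}\ge1/2$. On the other hand, Proposition 3(ii) gives, for large $N$,
$$\mathrm{Len}^*\le a+b+\mathbb P(t^*=0)\le3a\le\frac1{2M}.\qquad∎$$

### A.7 Proof of Theorem 3

We replace the jump of each pinned density $f=f_{0,j}$ by a steep slope. For large $L$, define
$$f^L(y)=\begin{cases}(\lambda_0+Ly)_+,&y\le0,\\ \lambda_0+\theta_1\min\{f(y)-\lambda_0,\,Ly/2\},&0\le y\le u_0,\\ f(u_0+\theta_2(y-u_0)),&y\ge u_0.\end{cases}$$
Choose $\theta_1,\theta_2\ge1$ so that the last two pieces have masses $\tau$ and $\alpha-\lambda_0^2/(2L)$. Then $f^L$ is a density. The minimum differs from $f-\lambda_0$ only on a set of length $O(1/L)$. Hence $\theta_1,\theta_2=1+O(1/L)$ and $\|f^L-f\|_1=O(1/L)$.

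A minimum of quasi-concave functions is quasi-concave, so $f^L$ is unimodal. For all large $L$ it is $(\kappa/2)$-regular and $L$-interior, with HDI $I_0$.

Make this replacement, with $L=L_d$, in the hard laws of Section A.6. The new laws lie in $\mathcal P_d^{\rm int}(L_d)$, with $\kappa/2$ in place of $\kappa$, and have the same HDIs. The joint law of $n+1$ observations changes by $O(n/L_d)=o(1)$ in total variation. The conditional mass of any interval changes by $O(1/L_d)$.

Thus ConMAE and the mean of the bounded statistic in Section A.6(ii) change by $o(1)$. Both arguments in Section A.6 leave constant slack, so their conclusions persist. ∎

## Appendix B Flat Endpoints

Without condition (1), a smaller length gap remains even when there is no jump or steep slope.

**Proposition 4.** *Under Assumption 1, there are $I_0,I_1,L$ and $c>0$ with the following property. For every fast algorithm and infinitely many $d$, some law with $X\in[-1,1]^d$ satisfying Assumption 3 gives $\mathrm{Cov}<\tau-c$ or $\mathrm{Len}>(1+c)\,\mathrm{Len}^*$. Its conditional densities are unimodal, $L$-Lipschitz on $\mathbb R$, and bounded by $2$. Each has a unique HDI, with both endpoint densities equal to $\tau$.*

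*Proof.* Put $r=\alpha/(4\tau)\le1/8$. Define densities by linear interpolation of the following points, extended by zero:
$$p_0:\ (-4r,0),\ (0,\tau),\ (1,\tau),\ (1+4r,0);$$
$$p_1:\ (-r,0),\ (0,\tau),\ (1,\tau),\ (1+r,2\tau),\ (1+3r,0).$$

We have $\{p_1\ge\tau\}=[0,1+2r]$ and $\{p_1>\tau\}=(1,1+2r)$. The closed intervals maximizing $\int_J(p_1-\tau)$ are those lying between these two sets. Exactly one of them has mass $\tau$, namely $I_1=[3r,1+2r]$. It is therefore the unique HDI of $p_1$, and its length is $1-r$.

For $\eta<1/5$, the slope of $p_\eta$ on $[1,1+r]$ is $\tau(5\eta-1)/(4r)<0$. Hence $p_\eta$ is unimodal with unique HDI $I_0=[0,1]$.

Run Algorithm 1 with $\pi=1/10$ and draw $Y\sim p_S$. Since $2\pi/(1+\pi)=2/11<1/5$, the planted law has the stated properties for large $N$. It also has $\mathrm{Len}^*\le1-r/10+o(1)$.

Use the statistic $H$ of Section A.6(ii) with $\lambda_0=\tau$. Its null mean is nonnegative. The proof of Lemma 1 shows that, for every $c>0$ and infinitely many $N$, some secret gives $\tau\,\mathrm{Len}\ge\mathrm{Cov}-c$. If $\mathrm{Cov}\ge\tau-c$, then $\mathrm{Len}\ge1-2c/\tau$. This exceeds $(1+c)\,\mathrm{Len}^*$ for sufficiently small $c$ and large $N$. ∎
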